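# NON-SMOOTH TUKEY DEPTH CONTOURS FROM THREE HALFPLANES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gijbels and Nagy showed that symmetry, smoothness and quasi-concavity of a bivariate density do not make its Tukey depth contours smooth. We give an elementary proof in which each example is verified by comparing the probabilities of three halfplanes. One real-analytic density, both centrally symmetrical and strictly quasi-concave, replaces their two quasi-concave examples. A second construction gives an $L^p$ symmetrical example with an infinitely differentiable radial function for every $p\in[1,\infty]$, $p\ne2$.

*Key Words and Phrases:* Tukey depth, depth contours, corner, floating body, $L^p$ symmetry, quasi-concavity.

## 1. INTRODUCTION

The depth of Tukey (1975) assigns to a point the least probability of a closed halfspace containing it. In general the depth does not determine the distribution (Nagy, 2021), but it does for contiguous distributions with smooth depth contours (Kong and Zuo, 2010). One would therefore like to know which conditions on a density make these contours smooth.

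The main result of Gijbels and Nagy (2016, Propositions 3–5) rules out three candidates, even for smooth densities: $L^p$ symmetry with $p\neq2$, central symmetry together with quasi-concavity, and strict quasi-concavity. We prove this with examples that have the following property:

**(C)** for all levels in some non-empty open interval, the depth region has non-empty interior and its boundary is not smooth.

**Theorem.**

*(i) For every $p\in[1,\infty]$, $p\ne2$, there is an infinitely differentiable function $\rho\colon[0,\infty)\to[0,\infty)$, vanishing near zero, such that $\rho(\|\mathbf x\|_p)$ is a probability density on $\mathbb R^2$ with property (C).*

*(ii) There is a positive, real-analytic, centrally symmetrical and strictly quasi-concave probability density on $\mathbb R^2$ with property (C).*

Part (ii) implies both Propositions 4 and 5 of Gijbels and Nagy, whose strictly quasi-concave example is not centrally symmetrical. Part (i) gives their Proposition 3. Its density is as smooth as the norm is away from the origin, so it is continuously differentiable for $1<p<\infty$. For $p\in\{1,\infty\}$, smoothness can only refer to the radial function. Indeed, differentiability of $\rho(\|\mathbf x\|_p)$ at the vertices of all the $L^p$ spheres would force $\rho$ to be constant.

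The original proof uses three constructions and a formula for the second derivative of the probability of a rotating halfplane. That derivative is evaluated for $p=4$, and the other exponents are asserted to be similar. The quasi-concave examples are built from a square and a triangle with rounded vertices, and the second is checked numerically. Here two constructions suffice, and no second derivative, rounding or numerical integration is needed. The decisive inequality for part (ii) is $7/24<19/63$.

The principle behind our test is known: a smooth depth contour is touched by every halfspace of the corresponding probability (Kong and Zuo, 2010; Kong and Mizera, 2012). Nagy et al. (2019) express it in terms of floating bodies. That theory also yields non-smooth contours from a lack of halfspace symmetry, an argument unavailable for the symmetrical distributions in the Theorem. Our contribution lies in the two constructions, and we prove all the facts about depth that they need.

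Section 2 gives the test, and Section 3 illustrates it on a Gaussian mixture. Parts (i) and (ii) are proved in Sections 4 and 5, respectively. Section 6 concludes.

## 2. CORNERS OF DEPTH CONTOURS

Let $\mathbf X$ have a distribution $P$ with a density on $\mathbb R^d$, $d\ge2$, and write $|\cdot|$ for the Euclidean norm. The halfspace function, the depth and the depth regions are
$$\mathcal G(\varphi;\mathbf x)=\Pr(\langle \mathbf X-\mathbf x,\varphi\rangle\ge0),\qquad D(\mathbf x)=\min_{|\varphi|=1}\mathcal G(\varphi;\mathbf x),\qquad D_a=\{\mathbf x: D(\mathbf x)\ge a\}.$$
Hyperplanes have probability zero, so $\mathcal G$ is jointly continuous. Hence the minimum is attained and $D$ is continuous. A minimizing $\varphi$ is called *optimal* at $\mathbf x$. For $0<a<1$, the set $\{\mathbf x:\mathcal G(\varphi;\mathbf x)\ge a\}$ is a closed halfspace with outer normal $\varphi$. The region $D_a$ is the intersection of these halfspaces, so it is compact and convex.

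A unit vector $\varphi$ is an *outer normal* of $D_a$ at $\mathbf x\in D_a$ if $\langle\mathbf y-\mathbf x,\varphi\rangle\le0$ for all $\mathbf y\in D_a$. A point with two different outer normals is a *corner*. Recall that a convex function, finite near a point, is differentiable there exactly when it has a single subgradient (Rockafellar, 1970, Theorem 25.1). Thus, if $D_a$ has non-empty interior, its corners are exactly the points where the contour $\partial D_a$ is not smooth, that is, not differentiable.

We call $P$ *contiguous* if no two disjoint closed halfspaces of positive probability carry all the mass. This holds whenever the density is positive outside a bounded set.

**Lemma 1.** *Let $P$ be contiguous with a density, and let $D(\mathbf x)=a>0$. Every optimal direction $\varphi$ at $\mathbf x$ is an outer normal of $D_a$ at $\mathbf x$.*

*Proof.* If $\langle\mathbf y-\mathbf x,\varphi\rangle>0$, contiguity gives $D(\mathbf y)\le\mathcal G(\varphi;\mathbf y)<\mathcal G(\varphi;\mathbf x)=a$. $\square$

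**Definition.** The *tail function* of a random vector $\mathbf X$, with or without a density, is
$$T(\mathbf v)=\Pr(\langle\mathbf X,\mathbf v\rangle>1),\qquad \mathbf v\in\mathbb R^d.$$

**Proposition 1.** *Let $P$ be contiguous with an even density. If*
$$\max\{T(\mathbf v'),T(\mathbf v'')\}<T(\mathbf v)\tag{1}$$
*for some $\mathbf v$ on a segment $[\mathbf v',\mathbf v'']$, then $P$ has property (C).*

*Proof.* Take any $a$ strictly between the two sides of (1). By symmetry, $a<T(\mathbf v)\le1/2=D(\mathbf 0)$, so $\mathbf 0$ is an interior point of $D_a$.

A point $\mathbf y$ with $\langle\mathbf y,\mathbf v'\rangle\ge1$ has depth at most $T(\mathbf v')<a$. Hence $\langle\cdot,\mathbf v'\rangle<1$ on $D_a$. The same holds for $\mathbf v''$, and therefore for $\mathbf v$.

Let $\mathbf x$ maximize $\langle\cdot,\mathbf v\rangle$ over $D_a$. It is a boundary point, so $D(\mathbf x)=a$, and $\mathbf v/|\mathbf v|$ is an outer normal there. This direction is not optimal, because $\langle\mathbf x,\mathbf v\rangle<1$ gives
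$$\mathcal G(\mathbf v/|\mathbf v|;\mathbf x)\ge T(\mathbf v)>a.$$
Lemma 1 supplies a second outer normal, so $\mathbf x$ is a corner. $\square$

Since (1) is strict, it survives small changes of the three probabilities. We may therefore verify it for a singular distribution and smooth afterwards.

Lemma 1 also gives a short proof of the pointwise criterion of Gijbels and Nagy (2016, Proposition 1), half of which they take from Massé (2004). It is not needed for the Theorem.

**Proposition 2.** *Let $P$ be contiguous with a density, let $D(\mathbf x)=a>0$, and let $D_a$ have non-empty interior. Then $\mathbf x$ is a corner of $D_a$ if and only if more than one direction is optimal at $\mathbf x$.*

*Proof.* Two optimal directions give a corner by Lemma 1. Suppose that only $\varphi_0$ is optimal, and take any $\mathbf w$ with $\langle\mathbf w,\varphi_0\rangle<0$. On the compact set of directions with $\langle\mathbf w,\varphi\rangle\ge0$ we have $\mathcal G(\varphi;\mathbf x)>a$, and this persists at $\mathbf x+t\mathbf w$ for small $t>0$. In all other directions, $\mathcal G(\varphi;\mathbf x+t\mathbf w)\ge\mathcal G(\varphi;\mathbf x)\ge a$. Thus $\mathbf x+t\mathbf w\in D_a$. An outer normal at $\mathbf x$ therefore has a non-positive inner product with every such $\mathbf w$, and so it equals $\varphi_0$. $\square$

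## 3. A GAUSSIAN MIXTURE

As an illustration, take the first example of Gijbels and Nagy, the equal mixture of $N_2(\mathbf 0,\operatorname{diag}(1,16))$ and $N_2(\mathbf 0,\operatorname{diag}(16,1))$. With $\Phi$ the standard Gaussian distribution function,
$$T(1,0)=T(0,1)=1-\frac{\Phi(1)+\Phi(1/4)}2<0.29,\qquad T(\tfrac12,\tfrac12)=1-\Phi\!\left(\frac2{\sqrt{17}}\right)>0.30.$$
Property (C) follows from Proposition 1.

## 4. DISTRIBUTIONS WITH $L^p$ SYMMETRY

Fix $p\in[1,\infty]$, $p\ne2$. Write $\|\cdot\|$ for the $L^p$ norm on $\mathbb R^2$, $K$ for its unit ball and $A$ for the area of $K$. Let $\mathbf Y$ be uniform on $K$, and put $\Theta=\mathbf Y/\|\mathbf Y\|$. By integration in polar coordinates, if $R>0$ is independent of $\Theta$ and has density $g$, then $R\Theta$ has density
$$\frac{g(\|\mathbf x\|)}{2A\|\mathbf x\|}.\tag{2}$$
We first choose a radius that makes the tail function locally a multiple of $|\cdot|^2$. A small mass added on $\partial K$ will then produce (1).

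### 4.1. A Pareto radius with an atom

Let $R_0$ be independent of $\Theta$, with $\Pr(R_0>r)=(2r)^{-2}$ for $r\ge1/2$. The law of $\Theta$ is invariant under sign changes and the exchange of coordinates. Hence, whenever $\langle\cdot,\mathbf u\rangle\le2$ on $K$,
$$\Pr(\langle R_0\Theta,\mathbf u\rangle>1)=\tfrac14\,\mathrm E\max\{\langle\Theta,\mathbf u\rangle,0\}^2=\tfrac18\,\mathrm E\langle\Theta,\mathbf u\rangle^2=c|\mathbf u|^2,\tag{3}$$
where $c>0$ is a constant.

Put $\mathbf z=(2,1)/\|(2,1)\|$. The norm is differentiable at $\mathbf z$, and its gradient $\mathbf v$ there satisfies $\langle\mathbf z,\mathbf v\rangle=1$ and $\langle\cdot,\mathbf v\rangle\le1$ on $K$. This gradient is a multiple of $(2^{p-1},1)$, or of $(1,0)$ if $p=\infty$. As $p\ne2$, it is not parallel to $\mathbf z$. By the Cauchy–Schwarz inequality, $\mathbf w=\mathbf z/|\mathbf z|-\mathbf v/|\mathbf v|$ satisfies
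$$\langle\mathbf v,\mathbf w\rangle<0<\langle\mathbf z,\mathbf w\rangle.\tag{4}$$
Set $\mathbf v_t=\mathbf v+t\mathbf w$ and $s(t)=\Pr(\langle\Theta,\mathbf v_t\rangle>1)$. Then $s(0)=0$.

**Lemma 2.** *$s(t)/t\to\infty$ as $t\downarrow0$.*

*Proof.* Fix any $\mathbf h\neq\mathbf 0$ orthogonal to $\mathbf v$. Uniformly for $\mathbf x$ on the segment $[\mathbf z,\mathbf z+t\mathbf h]$,
$$\|\mathbf x\|=1+o(t),\qquad\langle\mathbf x,\mathbf v_t\rangle=1+t\langle\mathbf z,\mathbf w\rangle+O(t^2).$$
By (4), for small $t$ we have $\langle\mathbf x,\mathbf v_t\rangle>\|\mathbf x\|$ on this segment, and hence on all its positive multiples. In particular, this inequality holds inside the triangle with vertices $\mathbf 0$, $\mathbf z/2$ and $(\mathbf z+t\mathbf h)/2$, which lies in $K$. So, for small $t$,
$$s(t)=\Pr(\langle\mathbf Y,\mathbf v_t\rangle>\|\mathbf Y\|)\ge \frac{t\,|\det(\mathbf z,\mathbf h)|}{8A}.$$
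The determinant is non-zero, and $\mathbf h$ may be taken arbitrarily long. $\square$

By (4), we can fix $\tau>0$ so small that $|\mathbf v_\tau|<|\mathbf v_0|$ and that (3) applies to $\mathbf v_t$ for all $t\in[0,\tau]$. Let $R$, independent of $\Theta$, equal $1$ with probability $\eta\in(0,1)$ and otherwise be distributed as $R_0$. The tail function of $\mathbf X=R\Theta$ satisfies
$$T(\mathbf v_t)=(1-\eta)c|\mathbf v_t|^2+\eta s(t),\qquad0\le t\le\tau.$$
Fix $\eta$ so small that $T(\mathbf v_\tau)<T(\mathbf v_0)$. By Lemma 2, the difference $T(\mathbf v_t)-T(\mathbf v_0)=\eta s(t)+O(t)$ is positive for some $t\in(0,\tau)$. Thus
$$T(\mathbf v_\tau)<T(\mathbf v_0)<T(\mathbf v_t),$$
which is (1).

### 4.2. Smoothing the radius

Let $W$ be independent of $(R,\Theta)$, with an infinitely differentiable density of compact support in $(0,1)$. Then $W^{1/n}$ has a density $k_n$ of the same kind, and $W^{1/n}R$ has density
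$$g_n(r)=\mathrm E\,[k_n(r/R)/R].$$
Since $R\ge1/2$, the function $g_n$ is infinitely differentiable and vanishes near zero. The Pareto component makes it positive on $[1/2,\infty)$. By (2), the density of $W^{1/n}\mathbf X$ has the form required in part (i), and it is even and positive outside a bounded set.

Because $W^{1/n}\uparrow1$, the events $\{\langle W^{1/n}\mathbf X,\mathbf u\rangle>1\}$ increase to $\{\langle\mathbf X,\mathbf u\rangle>1\}$ for every $\mathbf u$. So (1) holds for $W^{1/n}\mathbf X$ once $n$ is large. Proposition 1 now gives the next statement, and with it part (i).

**Proposition 3.** *For all large $n$, the $L^p$ symmetrical distribution of $W^{1/n}\mathbf X$ has property (C).*

*Remark 1.* Both ingredients of (3) have precedents. Dutta et al. (2011, Section 2.2) compare variances of projections to single out $p=2$. Homogeneous halfspace probabilities under power tails are familiar from the extreme value theory of depth (Einmahl et al., 2015).

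*Remark 2.* The sufficient condition (7) of Gijbels and Nagy, applied to the density $\rho(|x|^p+|y|^p)$, cannot cover all exponents. It asks for a positive derivative, at some $y>0$, of
$$\int_0^\infty x^2\rho(x^p+y^p)\,dx=\frac1p\int_{y^p}^\infty(r-y^p)^{3/p-1}\rho(r)\,dr.$$
For $1\le p\le3$, the right-hand side is non-increasing in $y$ for every $\rho\ge0$.

## 5. A SYMMETRICAL STRICTLY QUASI-CONCAVE DISTRIBUTION

A density $f$ is strictly quasi-concave if $f(\lambda\mathbf x+(1-\lambda)\mathbf y)>\min\{f(\mathbf x),f(\mathbf y)\}$ whenever $\mathbf x\ne\mathbf y$ and $0<\lambda<1$. A strictly decreasing function of a strictly convex function has this property.

### 5.1. A square and a segment

Let $(U,V)$ be uniform on $[-1,1]^2$, and let $Q$ be the equal mixture of the laws of $(U,V)$ and $(0,V)$. If $\beta\ge1$ and $\alpha\ge\beta+1$, then $|1-\beta V|\le\alpha$, so
$$\Pr(\alpha U+\beta V>1)=\mathrm E\left[\frac12-\frac{1-\beta V}{2\alpha}\right]=\frac12-\frac1{2\alpha},\qquad\Pr(\beta V>1)=\frac12-\frac1{2\beta}.$$
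In this range the tail function of $Q$ is therefore
$$T(\alpha,\beta)=\frac12-\frac1{4\alpha}-\frac1{4\beta}.$$
The midpoint of $(3,2)$ and $(6,\frac32)$ is $(\frac92,\frac74)$. All three points are in the range, and
$$T(3,2)=T(6,\tfrac32)=\frac7{24}<\frac{19}{63}=T(\tfrac92,\tfrac74).\tag{5}$$
So $Q$ satisfies (1).

### 5.2. Smoothing the mixture

Let $(U_n,V_n)$ have density proportional to $e^{-\psi_n}$, where
$$\psi_n(x,y)=x^{2n}+y^{2n^2}.$$
The exponents are chosen so that $(U_n/n,\,V_n/n^{1/n})$ has density proportional to $e^{-n^{2n}\psi_n}$. The equal mixture $Q_n$ of these two laws thus has density
$$f_n=b_n\,e^{-\psi_n}+c_n\,e^{-n^{2n}\psi_n},\qquad b_n,c_n>0.$$
This density is positive, even and real-analytic. It is a strictly decreasing function of the strictly convex function $\psi_n$, so it is strictly quasi-concave.

The functions $e^{-\psi_n}$ converge almost everywhere to the indicator of $[-1,1]^2$, and they are bounded by $e^{2-x^2-y^2}$. By dominated convergence, $(U_n,V_n)\to(U,V)$ in distribution. Since $n^{1/n}\to1$, also $(U_n/n,\,V_n/n^{1/n})\to(0,V)$. Hence $Q_n\to Q$ weakly.

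The boundary lines of the three halfplanes in (5) are not vertical, so they have $Q$-probability zero. The three probabilities therefore converge, and (1) holds for $Q_n$ once $n$ is large. Proposition 1 gives the following statement, which proves part (ii).

**Proposition 4.** *For all large $n$, the positive, real-analytic, even and strictly quasi-concave density $f_n$ has property (C).*

## 6. CONCLUSION

For a contiguous distribution with an even density, smooth depth contours force the tail function to be quasi-convex. Three probabilities are enough to refute quasi-convexity, and they may be computed for a singular limit. Mass on an $L^p$ sphere and mass on a segment provide the two limits needed here. In both cases the smoothed distribution has corners on a whole interval of depth levels.

## REFERENCES

- Dutta, S., Ghosh, A. K., and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. *Bernoulli*, 17(4):1420–1434.
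- Einmahl, J. H. J., Li, J., and Liu, R. Y. (2015). Bridging centrality and extremity: refining empirical data depth using extreme value statistics. *Ann. Statist.*, 43(6):2738–2765.
- Gijbels, I. and Nagy, S. (2016). On smoothness of Tukey depth contours. *Statistics*, 50(5):1075–1085. Numbering refers to the manuscript dated January 6, 2017.
- Kong, L. and Mizera, I. (2012). Quantile tomography: using quantiles with multivariate data. *Statist. Sinica*, 22(4):1589–1610.
- Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.*, 101(9):2222–2226.
- Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, 10(3):397–419.
- Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers*, 62:1135–1139.
- Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Statist. Surv.*, 13:52–118.
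- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proc. Int. Congr. Math., Vancouver 1974*, Vol. 2, 523–531.
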